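# Path Bounds and a Sharp Degree Threshold for the Ratio of G-Wishart Normalizing Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian structure learning in Gaussian graphical models requires the ratio of $G$-Wishart normalizing constants for two graphs that differ by one edge. Mohammadi, Massam and Letac proposed a closed-form approximation to this ratio. They bounded its error when the paths between the endpoints of the edge are disjoint. We prove an explicit error bound for every graph. For shape parameter $\delta\ge3$ it is smaller than theirs, and as $\delta\to\infty$ it is asymptotically equal to the true error. We then determine when the absence of short chordless cycles through the edge is enough to make the approximation accurate. For $\delta\ge3$ and graphs of maximum degree $\Delta$, this is so if and only if $\Delta\le\delta$. Above this threshold, the approximation underestimates the normalizing constant of every $\Delta$-regular graph of large girth by an exponential factor.

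## 1 Introduction

Gaussian graphical models (GGMs) encode conditional independence by zeros in a precision matrix. A Bayesian analysis usually gives this matrix a $G$-Wishart prior (Roverato, 2002) and searches the graph space by adding or deleting one edge at a time. Every move involves a ratio of prior normalizing constants, and this ratio is expensive to compute.

Mohammadi, Massam and Letac (2023), henceforth MML, replace the ratio by a quotient of two gamma functions. It depends on the graph only through the number of triangles containing the edge. Their Theorem 1 bounds the error under the hypothesis that all paths between the two endpoints are disjoint, which they acknowledge to be unrealistic. For other graphs, their Theorem 2 replaces a random variable by a Gaussian one and assumes that its variance is small, so it gives no error bound. To our knowledge, no bound for general graphs has been published since.

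Our aim is to give such a bound, and to find how sparse a graph must be for its long cycles to be negligible. Section 2 fixes notation and reviews earlier work. Section 3 expresses the error through canonical correlations. Sections 4 and 5 state the two main results, whose proofs are in the Supplementary Materials.

In Theorem 1, we bound the error by a sum over paths that may overlap in any way. A path with $\ell$ interior nodes contributes a term of order $\delta^{-\ell}$, against $\delta^{-(\ell+1)/2}$ in MML. Both this order and the leading constant are exact for every graph.

In Theorem 2, we consider graphs of bounded degree and arbitrary size. For each $\delta>2$, we find the exact degree up to which the error tends to zero as the shortest chordless cycle through the edge grows. This includes the critical case.

## 2 Bayesian structure learning in GGMs

Let $G=(V,E)$ be a graph with $n$ nodes. Let $P_G$ be the cone of positive definite matrices $K$ with $K_{ij}=0$ for distinct non-adjacent $i,j$. As in MML, the scale matrix is the identity and $\delta>2$. The $G$-Wishart distribution $W_G$ is obtained by normalizing the integrand of
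$$I_G=I_G(\delta)=\int_{P_G}|K|^{(\delta-2)/2}e^{-\operatorname{tr}(K)/2}\,dK .$$
Fix an edge $e=(q,p)$. Let $G^{-e}$ be the graph without $e$, and let $d$ be the number of common neighbours of $q$ and $p$. The MML approximation is
$$\frac{I_{G^{-e}}}{I_G}\approx\frac{r(\delta+d)}2,\qquad r(\nu)=\frac{\Gamma(\nu/2)}{\sqrt\pi\,\Gamma((\nu+1)/2)}.\tag{1}$$
Its accuracy is measured by
$$\rho=\rho(G,e)=\frac{2}{r(\delta+d)}\,\frac{I_{G^{-e}}}{I_G},$$
which MML denote by $I_1/I_2$. We call $1-\rho$ the error. A path always has distinct nodes, and $\ell_\lambda$ is the number of interior nodes of the path $\lambda$.

### 2.1 Existing results on the ratio

**Exact formulas:** Uhler, Lenkoski and Richards (2018) give an explicit but intricate representation of $I_G$. Their Theorem 2.5 shows that (1) is exact when $G$ is chordal. Wong, Moffa and Kuipers (2024) evaluate the constant for further classes of graphs by Fourier analysis. Wong, Moffa and Kuipers (2025) disprove a conjecture of Roverato by relating it to (1).

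**Sampling methods:** Atay-Kayis and Massam (2005) write $I_G$ as an expectation over a Cholesky factor and estimate it by simulation. Van den Boom, Beskos and De Iorio (2022) use (1) for informed proposals and delayed acceptance within an exchange algorithm.

**Error bound:** Let $\Lambda$ be the set of paths from $q$ to $p$ in $G^{-e}$. If these paths share no interior node, Theorem 1 of MML states that
$$0\le1-\rho\le\frac{\delta^2}{\delta+2}\,r(\delta)^2\,r(\delta+d-1)\sum_{\lambda\in\Lambda}r(\delta)^{\ell_\lambda}.\tag{2}$$
The auxiliary lemma in their proof assumes $\delta\ge3$.

## 3 The ratio of normalizing constants

Given $K$, let $X\sim N(0,K^{-1})$. For sets of nodes $A,B$ disjoint from $D$, let $c_j(A,B\mid D)$ be the canonical correlations between $X_A$ and $X_B$ conditionally on $X_D$. They are functions of $K$. We put
$$T_s(A,B\mid D)=\sum_jc_j(A,B\mid D)^{2s},\qquad0<s\le1 .$$
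Write $N(a)$ for the set of neighbours of $a$, and set
$$C=N(p)\cap N(q),\quad D_0=C\cup\{p,q\},\quad P=N(p)\setminus D_0,\quad Q=N(q)\setminus D_0 .$$
Let $F_\nu$ be the quotient of independent $\chi^2_1$ and $\chi^2_\nu$ variables. Its moments are
$$m_s(\nu)=\mathbb E F_\nu^s=\frac{\Gamma(s+\frac12)\,\Gamma(\frac\nu2-s)}{\sqrt\pi\,\Gamma(\frac\nu2)},\qquad 0\le s<\nu/2 .$$

**Proposition 1.** *Let $K\sim W_G$ and $c_j=c_j(P,Q\mid D_0)$, and let $F_{\delta+d}$ be independent of $K$. Then*
$$\rho=\mathbb E\prod_j\bigl(1+c_j^2F_{\delta+d}\bigr)^{-1/2}.\tag{3}$$
*If $d=0$, the joint law of all entries of $K$ outside the $2\times2$ block $\{q,p\}$ changes by at most $1-\rho$ in total variation when $W_G$ is replaced by $W_{G^{-e}}$.*

The proof is in Section A. It combines the Schur complement decomposition of $W_G$ (Roverato, 2002) with Fourier inversion, a tool used for these constants by MML and by Wong et al. (2024).

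## 4 The ratio for arbitrary paths

Let $\Lambda^*$ be the set of paths in $\Lambda$ that avoid $C$. Each has $\ell_\lambda\ge2$. Let $L=L(G,e)$ be the least value of $\ell_\lambda$ on $\Lambda^*$, with $L=\infty$ if $\Lambda^*$ is empty. Let $N_L$ be the number of paths attaining it. Together with $e$, these paths form exactly the shortest chordless cycles of length at least four through $e$.

Let $\kappa$ be the largest number of paths in $\Lambda$ with pairwise disjoint interiors. Finally, put
$$\gamma_s=\sup_{y>0}\,y^{-s}\{1-(1+y)^{-1/2}\},$$
so that $\gamma_s\le1$ and $\gamma_1=1/2$.

**Theorem 1.** *Let $G$ be any graph, $e$ any edge of $G$, and $\delta>2$.*

*(i) For every $0<s\le1$,*
$$0\le1-\rho\le\gamma_s\,m_s(\delta+d)\,m_s(\delta+2+2s)\sum_{\lambda\in\Lambda^*}m_s(\delta+1)^{\ell_\lambda-2}.\tag{4}$$
*In particular, (1) is exact if $L=\infty$. The choice $s=1$ gives*
$$1-\rho\le\frac1{2(\delta+d-2)(\delta+2)}\sum_{\lambda\in\Lambda^*}(\delta-1)^{-(\ell_\lambda-2)}.\tag{5}$$

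*(ii) Whatever the number of paths, $\rho\ge r(\delta+\kappa)/r(\delta+d)$.*

*(iii) If $G$ and $e$ are fixed and $L<\infty$, both sides of (5) are asymptotic to $\frac12N_L\delta^{-L}$ as $\delta\to\infty$.*

**Proof.** See Section B. We condition on the coordinates of $X$ one at a time. Each step away from $p$ costs at most a factor $m_s(\delta+1)$, whichever nodes were visited before. This is why the paths may overlap.

**Corollary 1.** *Let $\delta\ge3$ and $s=3/4$. Every term of the bound (4) is strictly smaller than the corresponding term of (2). Hence (2) holds for all graphs, with no disjointness hypothesis.*

The proof is in Section C.

**Example 1.** Let $G$ be the four-cycle. We can pass from $G$ to $G^{-e}$ by adding a chord, deleting $e$, and deleting the chord. Each step has $L=\infty$, so
$$\rho=\frac{r(\delta+1)^2}{r(\delta)\,r(\delta+2)}.$$
The bounds compare as follows. The first row uses the estimate of $\gamma_{3/4}$ from Section C.

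| $\delta$ | true error | Theorem 1 | bound (2) |
|---|---|---|---|
| 3 | $0.039$ | $0.060$ ($s=3/4$) | $0.072$ |
| 10 | $0.0045$ | $0.0052$ ($s=1$) | $0.0102$ |
| 100 | $4.95\times10^{-5}$ | $5.00\times10^{-5}$ ($s=1$) | $3.2\times10^{-4}$ |

## 5 The ratio for high-dimensional graphs of bounded degree

In a large graph, long paths may be numerous enough to offset their small weights. The best weight per step in (4) is $\theta(\delta)=\min_{0\le s\le1}m_s(\delta+1)$. The function $s\mapsto m_s(\delta+1)$ is log-convex and symmetric about $\delta/4$. The minimum is therefore attained at $s^*=\min(1,\delta/4)$, and
$$\theta(\delta)=\frac{\Gamma((\delta+2)/4)^2}{\sqrt\pi\,\Gamma((\delta+1)/2)}\quad(2<\delta\le4),\qquad\qquad\theta(\delta)=\frac1{\delta-1}\quad(\delta\ge4).$$
For $k\ge2$, let $\varepsilon_k(\delta,\Delta)$ be the supremum of $1-\rho(G,e)$ over all graphs of maximum degree at most $\Delta$ and all edges with $L(G,e)\ge k$.

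For a triangle-free graph, applying (1) to each edge in turn gives the following approximation to $I_G$:
$$\widehat I_G=\{2^{\delta/2}\Gamma(\delta/2)\}^n\,\{2/r(\delta)\}^{|E|}.$$

**Theorem 2.** *Let $\delta>2$, $\Delta\ge2$, $b=\Delta-1$ and $\theta=\theta(\delta)$.*

*(i) If $b\theta\le1$, then $\varepsilon_k(\delta,\Delta)\to0$ as $k\to\infty$. Moreover, $\varepsilon_k(\delta,\Delta)\le\gamma_{s^*}m_{s^*}(\delta)\,b\,(b\theta)^{k-2}$.*

*(ii) If $b\theta>1$, there are constants $c>0$ and $g_0$, depending only on $\delta$ and $\Delta$, such that every $\Delta$-regular graph with $n$ nodes and girth at least $g_0$ satisfies*
$$I_G\ge e^{cn}\,\widehat I_G .$$
*Consequently, $\varepsilon_k(\delta,\Delta)\ge1-e^{-2c/\Delta}$ for every $k$.*

*In particular, for $\delta\ge3$ we have $\varepsilon_k(\delta,\Delta)\to0$ if and only if $\Delta\le\delta$.*

**Proof.** Parts (i) and (ii) are proved in Section D. For (i), we keep the nonlinearity in the recursion behind Theorem 1. For (ii), we show that accuracy of the approximation would force two incompatible bounds on $\mathbb E\log|K|$.

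The last assertion is immediate for $\delta\ge4$. The function $\theta$ is strictly decreasing, with $\theta(3)=0.4635\ldots$ and $\theta(4)=1/3$. Hence, for $3\le\delta<4$, the condition $b\theta\le1$ means $\Delta\le3$.

**Remark 1.** Theorem 1 also applies to random graphs with unbounded degrees. Suppose each pair other than $e$ is an edge independently with probability $\mu/n$. The expected number of paths in $\Lambda$ with $\ell$ interior nodes is at most $\mu^{\ell+1}/n$. Thus (4) gives $\mathbb E(1-\rho)=O(1/n)$ whenever $\mu\,\theta(\delta)<1$. For the usual choice $\delta=3$, this covers $\mu\le2.15$.

## 6 Conclusion

The error of (1) is controlled on every graph by an explicit sum over paths. For large $\delta$, it is determined by the shortest chordless cycles through the edge. For $\delta\ge3$, long cycles are uniformly negligible exactly when the degree bound is at most $\delta$. Bounded degree and large girth alone therefore do not guarantee accuracy: at $\delta=3$, the guarantee already fails at degree four.

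We have not estimated the constant $c$ in Theorem 2, and it may be small near the threshold. Like those of MML, our results concern the identity scale matrix.

---

# SUPPLEMENTARY MATERIALS

Throughout, $\alpha=(\delta-2)/2$, and $K_U$ is the principal submatrix of $K$ indexed by $U$.

For a positive definite $M$, we use the inner product $\langle x,y\rangle=x^\top M^{-1}y$. It is the covariance of $x^\top X$ and $y^\top X$ when $X\sim N(0,M^{-1})$. Let $\Pi_A$ be the orthogonal projection onto the space $\mathbb R^A$ of vectors supported in $A$. We use three standard facts.

1. For $M=K$, the $c_j(A,B\mid D)$ are the singular values of $(\Pi_{A\cup D}-\Pi_D)(\Pi_{B\cup D}-\Pi_D)$, up to zeros.
2. Conditioning on $X_{D'}$, for any $D'\subset D$, amounts to replacing $K$ by $K_{V\setminus D'}$.
3. The nonzero $c_j(A,B\mid D)$ consist of $|A\cap B|$ ones and the nonzero $c_j(A\setminus B,B\setminus A\mid D\cup(A\cap B))$. This follows by splitting off the common subspace.

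## A Proof of Proposition 1

Let $M=K_{V\setminus\{p,q\}}$. Let $u,v$ be the columns $p,q$ of $K$ restricted to $V\setminus\{p,q\}$, and let $S$ be the $2\times2$ Schur complement of $M$. The map $K\mapsto(M,u,v,S)$ has unit Jacobian, and the integrand of $I_G$ becomes
$$|M|^\alpha e^{-\operatorname{tr}M/2}\;e^{-(\|u\|^2+\|v\|^2)/2}\;|S|^\alpha e^{-\operatorname{tr}S/2}.$$
Under $W_G$, therefore, $S$ is independent of $(M,u,v)$. Given $M$, the vectors $u$ and $v$ are independent standard Gaussian vectors of $\mathbb R^{P\cup C}$ and $\mathbb R^{Q\cup C}$ for the inner product above.

The integral $I_{G^{-e}}$ has the same integrand, but $S_{12}$ is fixed at $-\langle u,v\rangle$. Integrating out $S_{22}$ and $S_{11}$ gives
$$\frac{I_{G^{-e}}}{I_G}=\mathbb E f(\langle u,v\rangle),\qquad f(x)\propto\int_0^\infty y^\alpha e^{-y/2-x^2/(2y)}dy,$$
where $f$ is normalized to be a probability density. It is the density of $\sqrt Y\xi$ for independent $Y\sim\chi^2_{\delta+1}$ and $\xi\sim N(0,1)$. Its characteristic function is $(1+t^2)^{-(\delta+1)/2}$.

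Given $M$, the singular value decomposition writes $\langle u,v\rangle$ as a linear combination of independent products of two standard normal variables. The coefficients are $d$ ones and the $c_j$. Fourier inversion yields
$$\frac{I_{G^{-e}}}{I_G}=\frac1{2\pi}\int_{\mathbb R}(1+t^2)^{-(\delta+d+1)/2}\;\mathbb E\prod_j(1+c_j^2t^2)^{-1/2}\,dt.\tag{6}$$
The function $(1+t^2)^{-(\nu+1)/2}/\{\pi r(\nu)\}$ is a density under which $t^2\sim F_\nu$. This proves (3).

Now let $d=0$. The law of $(M,u,v)$ under $W_{G^{-e}}$ has density $f(\langle u,v\rangle)/\mathbb Ef(\langle u,v\rangle)$ with respect to its law under $W_G$. Since $f\le f(0)=r(\delta)/2$, this density is at most $1/\rho$. The total variation distance is therefore at most $1-\rho$. ∎

## B Proof of Theorem 1

The recursion below is in the spirit of the self-avoiding walk tree of Weitz (2006). The use of fractional moments follows Aizenman and Molchanov (1993).

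### B.1 Conditioning on one node at a time

**Lemma 1.** *If $A=\{a_1,\dots,a_k\}$, $B$ and $D$ are disjoint, then*
$$T_s(A,B\mid D)\le\sum_{i=1}^kT_s(a_i,B\mid D\cup\{a_1,\dots,a_{i-1}\}).$$

*Proof.* Put $D^i=D\cup\{a_1,\dots,a_i\}$ and $\Pi=\Pi_{B\cup D}-\Pi_D$. Let $x_i$ be a unit vector spanning the range of $\Pi_{D^i}-\Pi_{D^{i-1}}$. The squared canonical correlations are the eigenvalues of $\Omega=(\langle x_i,\Pi x_j\rangle)_{i,j}$. By the spectral theorem and Jensen's inequality, $(\Omega^s)_{ii}\le(\Omega_{ii})^s$. Since $\Pi_{D^{i-1}}x_i=0$,
$$\Omega_{ii}=\|\Pi x_i\|^2\le\|\Pi_{B\cup D^{i-1}}x_i\|^2=c_1(a_i,B\mid D^{i-1})^2 .$$
Summing over $i$ proves the lemma. ∎

For $y\ge0$, define
$$\phi(y)=\mathbb E\left(\frac{y^{1/s}F_{\delta+1}}{1+y^{1/s}F_{\delta+1}}\right)^{s}.$$
Its derivative is $\mathbb E\{F_{\delta+1}^s(1+y^{1/s}F_{\delta+1})^{-s-1}\}$. Hence $\phi$ is increasing and concave, with
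$$\phi(0)=0,\qquad\phi(y)<m_s(\delta+1)\,y\quad(y>0),\qquad\phi(1)=m_s(\delta+2+2s).\tag{7}$$
The last value is the $s$-th moment of the $\mathrm{Beta}(\frac12,\frac{\delta+1}2)$ distribution.

**Lemma 2.** *Let $\{a\}$, $B$ and $D$ be disjoint, and suppose that $a$ has a neighbour in $D$. Under $W_G$,*
$$\mathbb E\,T_s(a,B\mid D)\le\mathbb E\sum_j\phi(\tilde c_j^{\,2s}),\qquad\tilde c_j=c_j(N(a)\setminus D,\,B\mid D\cup\{a\}).$$

*Proof.* Use the inner product of $M=K_{V\setminus\{a\}}$. Let $u$ be column $a$ of $K$ without its diagonal entry, and let $\sigma=K_{aa}-\|u\|^2$. The density factorizes as in Section A. Given $M$, the vector $u$ is standard Gaussian in $\mathbb R^{N(a)}$, and $\sigma\sim\chi^2_\delta$ is independent of $u$. We note for later that this gives
$$\mathbb EK_{aa}=\delta+|N(a)|.\tag{8}$$

Given $K$, we have $X_a\sim N(0,1/\sigma)$. Given also $X_a$, the other coordinates have law $N(-M^{-1}uX_a,M^{-1})$. As $x$ runs over an orthonormal basis of $\mathbb R^A$, the variables $x^\top X$ are then independent $N(-\langle x,u\rangle X_a,1)$. Hence
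$$1/\operatorname{Var}(X_a\mid X_A)=\sigma+\|\Pi_Au\|^2\qquad(a\notin A).$$

Put $\Pi=\Pi_{B\cup D}-\Pi_D$ and $Z=\|\Pi u\|^2$. Choose $w\in N(a)\cap D$ and put $Y=\sigma+\|\Pi_{\{w\}}u\|^2$. Then
$$c_1(a,B\mid D)^2=1-\frac{\operatorname{Var}(X_a\mid X_{B\cup D})}{\operatorname{Var}(X_a\mid X_D)}=\frac{Z}{\sigma+\|\Pi_Du\|^2+Z}\le\frac Z{Y+Z}.$$
Given $M$, we have $Y\sim\chi^2_{\delta+1}$. It is independent of $Z$, because $\Pi u=\Pi(u-\Pi_{\{w\}}u)$.

The covariance operator of $\Pi u$ satisfies
$$\Pi\,\Pi_{N(a)}\,\Pi\preceq\Pi\,\Pi_{N(a)\cup D}\,\Pi=\Pi\,(\Pi_{N(a)\cup D}-\Pi_D)\,\Pi .$$
The eigenvalues on the right are the $\tilde c_j^{\,2}$. By monotonicity of eigenvalues, $Z$ is stochastically dominated, given $M$, by $\sum_j\tilde c_j^{\,2}\xi_j^2$ with independent standard normal $\xi_j$.

Finally, the function $z\mapsto\{z/(Y+z)\}^s$ is increasing and concave and vanishes at zero, so it is subadditive. Therefore $\mathbb E\{T_s(a,B\mid D)\mid M\}\le\sum_j\phi(\tilde c_j^{\,2s})$. ∎

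### B.2 The path bound

Write $m=m_s(\delta+1)$. Under the hypotheses of Lemma 2, we claim that
$$\mathbb E\,T_s(a,B\mid D)\le\phi(1)\sum_\lambda m^{|\lambda|-1}.\tag{9}$$
The sum runs over the paths from $a$ to $B$ that avoid $D$, and $|\lambda|$ is the number of edges.

We use induction on $|V\setminus D|$. If this equals one, $B$ is empty and there is nothing to prove. Otherwise put $B'=N(a)\cap B$. Lemma 2, fact 3 and (7) give
$$\mathbb E\,T_s(a,B\mid D)\le\phi(1)|B'|+m\,\mathbb E\,T_s\bigl(N(a)\setminus(B\cup D),\,B\setminus B'\mid D\cup B'\cup\{a\}\bigr).$$
The first term accounts for the paths with one edge.

Split the second term by Lemma 1. Each node that appears has the neighbour $a$ in its conditioning set, so the induction hypothesis applies. The resulting paths avoid $D\cup\{a\}$. Prefixing them by $a$ gives distinct paths from $a$ to $B$ with at least two edges. This proves (9).

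By (3) and the inequality $1-\prod x_j\le\sum(1-x_j)$ for $x_j\in[0,1]$,
$$0\le1-\rho\le\gamma_s\,m_s(\delta+d)\;\mathbb E\,T_s(P,Q\mid D_0).\tag{10}$$
Every node of $P$ has the neighbour $p\in D_0$, so we may apply Lemma 1 and then (9). The paths from $P$ to $Q$ that avoid $D_0$ are exactly the interiors of the paths $\lambda\in\Lambda^*$, and they have $\ell_\lambda-1$ edges. This proves (4). Since $m_1(\nu)=1/(\nu-2)$, (5) follows.

### B.3 The connectivity bound

Let $U=V\setminus D_0$ and $\Sigma=(K_U)^{-1}$. The $c_j$ are the singular values of $\Sigma_{PP}^{-1/2}\Sigma_{PQ}\Sigma_{QQ}^{-1/2}$.

By Menger's theorem, some set of $\kappa$ nodes separates $q$ from $p$ in $G^{-e}$. It contains $C$. Its other $\kappa-d$ nodes form a set $A$ that meets every path from $P$ to $Q$ within $U$. The global Markov property (Lauritzen, 1996) gives $\Sigma_{PQ}=\Sigma_{PA}\Sigma_{AA}^{-1}\Sigma_{AQ}$.

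Thus at most $\kappa-d$ of the $c_j$ are nonzero. Since $c_j\le1$, (6) gives $I_{G^{-e}}/I_G\ge r(\delta+\kappa)/2$, which is (ii).

### B.4 Asymptotic exactness

The right side of (5) is asymptotic to $\frac12N_L\delta^{-L}$. It remains to prove the matching lower bound.

Put $\tau=\delta-2$ and $K=\tau\mathbb I+\sqrt\tau\,\Xi$. In terms of its eigenvalues $x_i>-\sqrt\tau$, the matrix $\Xi$ has density proportional to
$$\exp\Bigl[\frac\tau2\sum_i\{\log(1+x_i/\sqrt\tau)-x_i/\sqrt\tau\}\Bigr].$$
This tends to $\exp(-\operatorname{tr}\Xi^2/4)$. For $\tau\ge1$ it is dominated by the integrable function $\exp\{-\sum_ix_i^2/(4+4|x_i|)\}$. Hence $\Xi$ converges in law to a matrix $\Xi_\infty$ whose entries on the edges of $G$ are independent $N(0,1)$.

Now $\tau\Sigma=(\mathbb I+\Xi_U/\sqrt\tau)^{-1}$ tends to the identity. No walk in $U$ with fewer than $L-1$ edges joins $P$ to $Q$. Expanding the inverse, and using $\tau F_{\delta+d}\to\chi^2_1$ in law, we obtain
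$$\tau^L\Bigl\{1-\prod_j(1+c_j^2F_{\delta+d})^{-1/2}\Bigr\}\ \longrightarrow\ \frac{\chi^2_1}2\sum_{i\in P,\,j\in Q}\bigl\{(\Xi_{\infty,U}^{\,L-1})_{ij}\bigr\}^2$$
in law, with independent factors on the right.

The walks with $L-1$ edges from $P$ to $Q$ are the $N_L$ shortest paths. Their edge sets are distinct, so their products of entries are orthonormal random variables. The limit therefore has mean $N_L/2$. Fatou's lemma and (3) give $\liminf\tau^L(1-\rho)\ge N_L/2$. ∎

## C Proof of Corollary 1

We have $1-(1+y)^{-1/2}=y/(1+y+\sqrt{1+y})$. The AM–GM inequality gives $1+y\ge4\cdot3^{-3/4}y^{1/4}$ and $\sqrt{1+y}\ge\sqrt2\,y^{1/4}$. Hence
$$\gamma_{3/4}\le(4\cdot3^{-3/4}+\sqrt2)^{-1}<0.316 .$$

Note that $r(\nu-1)=m_{1/2}(\nu)$. By log-convexity of $\Gamma$, the quotient
$$w(\nu)=\frac{m_{3/4}(\nu)}{m_{1/2}(\nu)}=\Gamma(\tfrac54)\,\frac{\Gamma(\nu/2-3/4)}{\Gamma(\nu/2-1/2)}$$
is decreasing, and $w(4)<1$. For a path with $\ell$ interior nodes, its term in (4) divided by its term in (2) equals
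$$\gamma_{3/4}\,w(\delta+d)\,w(\delta+1)^{\ell-2}\,m_{3/4}(\delta+\tfrac72)\,\frac{\delta+2}{\delta^2r(\delta)^4}.$$
For $\delta\ge3$, this is largest at $d=0$ and $\ell=2$. With $x=\delta/2$ and $g(x)=\Gamma(x+\frac12)/\Gamma(x)$, its value there is
$$c_0\,\frac{(x-\frac12)(x+1)}{x(x+\frac14)(x-\frac34)}\,\frac{g(x)^3}{g(x+\frac54)},\qquad c_0=\tfrac12\gamma_{3/4}\Gamma(\tfrac54)^2\pi^{3/2}<0.73 .\tag{11}$$

We use the classical inequality $g(y)^2\ge y-\frac14$ for $y>\frac14$. It holds because $g(y)^2/(y-\frac14)$ decreases under $y\mapsto y+1$ and tends to one. It gives $g(x+\frac54)\ge\sqrt{x+1}$ and $g(x)=x/g(x+\frac12)\le x/\sqrt{x+1/4}$. So (11) is at most
$$c_0\,\frac{x-1/2}{x-3/4}\left\{\frac{x^4(x+1)}{(x+1/4)^5}\right\}^{1/2}\le\frac43c_0<1,$$
where we used $x\ge3/2$ and $x^4(x+1)\le(x+1/5)^5$. ∎

## D Proof of Theorem 2

### D.1 The case $b\theta\le1$

Take $s=s^*$. For $k\ge1$, let $u_k$ be the supremum of $\mathbb E\,T_s(a,B\mid D)$ over graphs of maximum degree at most $\Delta$ and triples $a,B,D$ as in Lemma 2 with the following property: every path from $a$ to $B$ avoiding $D$ has at least $k$ edges. The sequence $u_k$ is nonincreasing, and $u_1\le1$.

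Consider a triple admissible for $u_{k+1}$. The set $A=N(a)\setminus D$ has at most $b$ nodes and is disjoint from $B$. Lemma 1 gives $\mathbb E\,T_s(A,B\mid D\cup\{a\})\le bu_k$. At most $b$ terms in Lemma 2 are nonzero, so Jensen's inequality gives
$$u_{k+1}\le b\,\phi(u_k).$$
By (7), $u_k\le(b\theta)^{k-1}$. The limit $u$ of $u_k$ satisfies $u\le b\phi(u)$. If $u>0$, then (7) would give $u<b\theta u\le u$, so $u=0$.

Finally, (10) and Lemma 1 give $\varepsilon_k\le\gamma_sm_s(\delta)\,b\,u_{k-1}$. This proves (i).

From now on we assume $b\theta>1$. Sections D.2 and D.3 prove an inequality on the infinite tree, and Sections D.4 and D.5 transfer it to finite graphs.

### D.2 The $G$-Wishart distribution on a tree

Consider the $\Delta$-regular tree with root $o$, and write $v^-$ for the parent of $v$. Take independent variables $Y_o\sim\chi^2_\delta$ and, for $v\ne o$, $Y_v\sim\chi^2_{\delta+1}$ and $\xi_v\sim N(0,1)$.

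On the tree truncated at depth $R+1$, Cholesky elimination from the leaves creates no fill-in. The representation of Atay-Kayis and Massam (2005) therefore says that the $G$-Wishart matrix has the law of
$$K_{vv^-}=\sqrt{Y_v}\,\xi_v,\qquad K_{vv}=Y_v+\sum_{w:\,w^-=v}\xi_w^2 .\tag{12}$$

Let $\mathcal B_R$ be the ball of radius $R$ about $o$. For $t\ge0$, successive Schur complements give
$$\bigl((K_{\mathcal B_R}+t\mathbb I)^{-1}\bigr)_{oo}=\frac1{Y_o+Z^R_o(t)},\qquad Z^R_v(t)=t+\sum_{w:\,w^-=v}\frac{\xi_w^2\,Z^R_w(t)}{Y_w+Z^R_w(t)}.\tag{13}$$
Here $Z_w^R=\infty$ at depth $R+1$, and the corresponding summand is $\xi_w^2$.

As $R\to\infty$, $Z^R_v(t)$ decreases to a limit $Z_v(t)$ that satisfies the same recursion. It depends only on the variables strictly below $v$, and
$$t\le Z_v(t)\le t+\sum_{w:\,w^-=v}\xi_w^2 .$$
Each finite $Z_v^R$ is continuous, concave and nondecreasing in $t$. Thus $Z_v$ is concave, nondecreasing and upper semicontinuous. It is therefore continuous at zero, and absolutely continuous on every interval $[0,T]$.

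**Lemma 3.** *For $v\ne o$, we have $Z_v(0)>0$ almost surely.*

*Proof.* We use Theorem 1 of Lyons and Pemantle (1992) in the following form. Attach i.i.d. variables $\mathsf A_w\in(0,\infty)$ to the non-root nodes of a $b$-ary tree. Give the edge $(w^-,w)$ the conductance $\mathsf C_w$, the product of the $\mathsf A$'s along the path from the root to $w$. If $b\min_{0\le s\le1}\mathbb E\mathsf A^s>1$, then the effective conductance from the root to infinity is almost surely positive.

Apply this to the subtree rooted at $v$, with $\mathsf A_w=\xi_w^2/Y_w\sim F_{\delta+1}$ and $\mathsf C_v=1$. The unit current flow $(i_w)$ is nonnegative and is a function of the $\mathsf A$'s. It has finite energy $\mathcal E=\sum_wi_w^2/\mathsf C_w$.

By the series and parallel laws, (13) shows that $Z_v(0)$ is the effective conductance when the edge $(w^-,w)$ has conductance $Y_w\mathsf C_w$. The variable $Y_w(1+\mathsf A_w)\sim\chi^2_{\delta+2}$ is independent of $\mathsf A_w$. Hence $\mathbb E(1/Y_w\mid\mathsf A)=(1+\mathsf A_w)/\delta$, and
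$$\mathbb E\Bigl(\sum_w\frac{i_w^2}{Y_w\mathsf C_w}\Bigm|\mathsf A\Bigr)=\frac1\delta\sum_wi_w^2\Bigl(\frac1{\mathsf C_w}+\frac1{\mathsf C_{w^-}}\Bigr)\le\frac{2\mathcal E+1}\delta .$$
For the last step, the squared outflows at a node sum to at most the squared inflow.

The flow thus has finite energy in the new network. By Thomson's principle, the effective conductance is at least the reciprocal of this energy. ∎

### D.3 A strict inequality for the Bethe functional

We use the Bethe functional of the cavity method and its stationarity at fixed points; see Dembo and Montanari (2010) for this technique.

Label the children of $o$ by $1,\dots,\Delta$. Let $K^{\rm star}$ be the matrix (12) for the star on $o,1,\dots,\Delta$. Let
$$S=\begin{pmatrix}Y_1&\sqrt{Y_1}\xi_1\\\sqrt{Y_1}\xi_1&Y_o+\xi_1^2\end{pmatrix}.$$
This is the $G$-Wishart matrix of a single edge, so its law is invariant under exchanging the two indices. Put
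$$\beta=\mathbb E\log|K^{\rm star}|-\tfrac\Delta2\,\mathbb E\log|S| .$$

**Lemma 4.** *There is $c_1>0$ such that, for all $T>0$,*
$$\int_0^T\mathbb E\frac1{Y_o+Z_o(t)}\,dt\ge\log T-\beta+c_1 .$$

*Proof.* For nonnegative arguments, define the deterministic functions
$$\Phi_{\rm star}(t,z_1,\dots,z_\Delta)=\mathbb E\log|K^{\rm star}+\operatorname{diag}(t,z_1,\dots,z_\Delta)|,$$
$$\Phi_{\rm edge}(z,z')=\mathbb E\log|S+\operatorname{diag}(z,z')| .$$
The function $\Phi_{\rm edge}$ is symmetric. Its first partial derivative is
$$J(z,z')=\mathbb E\{S_{11}+z-S_{12}^2/(S_{22}+z')\}^{-1}.$$
This is strictly decreasing in $z'$ and bounded by $\mathbb E(S^{-1})_{11}=1/(\delta-2)$.

The determinant in $\Phi_{\rm star}$ equals
$$\Bigl(Y_o+t+\sum_{i\ge1}\frac{\xi_i^2z_i}{Y_i+z_i}\Bigr)\prod_{i\ge1}(Y_i+z_i)=\Bigl|S+\operatorname{diag}\Bigl(z_1,\,t+\sum_{i\ge2}\frac{\xi_i^2z_i}{Y_i+z_i}\Bigr)\Bigr|\prod_{i\ge2}(Y_i+z_i).\tag{14}$$
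So $\Phi_{\rm star}$ is symmetric in the $z_i$, has bounded continuous partial derivatives, and satisfies
$$\partial_{z_1}\Phi_{\rm star}=\mathbb EJ\Bigl(z_1,\;t+\sum_{i\ge2}\frac{\xi_i^2z_i}{Y_i+z_i}\Bigr).$$

For $0\le x\le1$, put
$$\Psi(t,x)=\mathbb E\,\Phi_{\rm star}\bigl(t,xZ_1(t),\dots,xZ_\Delta(t)\bigr)-\tfrac\Delta2\,\mathbb E\,\Phi_{\rm edge}\bigl(xZ_1(t),xZ_2(t)\bigr),$$
$$U(t,x)=t+\sum_{i=2}^\Delta\frac{\xi_i^2\,xZ_i(t)}{Y_i+xZ_i(t)} .$$
Then $\Psi(0,0)=\beta$. The variable $U(t,x)$ is independent of the function $Z_1$. By the recursion (13), $U(t,1)$ has the law of $Z_2(t)$.

First take $t=0$ and write $Z_1=Z_1(0)$. By symmetry,
$$\partial_x\Psi(0,x)=\Delta\,\mathbb E\Bigl[Z_1\bigl\{J\bigl(xZ_1,U(0,x)\bigr)-J\bigl(xZ_1,xU(0,1)\bigr)\bigr\}\Bigr].$$
By Lemma 3, almost surely $Z_1>0$ and $U(0,x)>xU(0,1)$ for $0<x<1$. The derivative is therefore negative, and
$$c_1:=\beta-\Psi(0,1)>0.$$

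Next take $x=1$. Apply the chain rule for each realization of the $Z_i$, and then Fubini's theorem. This is permitted because $J$ is bounded and $\mathbb E\int_0^TZ_1'(t)\,dt<\infty$. We obtain
$$\Psi(T,1)-\Psi(0,1)=\int_0^T\mathbb E\Bigl[\frac1{Y_o+Z_o(t)}+\Delta Z_1'(t)\bigl\{J(Z_1(t),U(t,1))-J(Z_1(t),Z_2(t))\bigr\}\Bigr]dt .$$
The term in braces has conditional mean zero given the function $Z_1$. The integral in the lemma thus equals $\Psi(T,1)-\beta+c_1$.

It remains to show that $\Psi(T,1)\ge\log T$. Let $\zeta=\mathbb E\log(Y_1+Z_1(T))$. By (14), the star term of $\Psi(T,1)$ is at least $\log T+\Delta\zeta$. By Hadamard's inequality and the symmetry of $S$, we have $\mathbb E\Phi_{\rm edge}(Z_1(T),Z_2(T))\le2\zeta$. Subtracting gives the claim. ∎

### D.4 Local convergence when the approximation is accurate

For triangle-free $H$, put $h(H)=\log(I_H/\widehat I_H)$. It vanishes on graphs without edges, and
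$$h(H)-h(H^{-e})=-\log\rho(H,e)\ge1-\rho(H,e)\ge0 .\tag{15}$$
Thus $h$ is nonnegative and increases with the edge set, for every $\delta>2$. By Theorem 1(i), it vanishes on forests.

Suppose that the first assertion of (ii) is false. Then for each $j$ there is a $\Delta$-regular graph $G_j$ with $n=n_j$ nodes, girth at least $j$, and $h(G_j)\le n/j$. Limits below are taken as $j\to\infty$, and we put $\eta=1/\log j$.

Form $H$ by deleting each edge of $G_j$ independently with probability $\omega$. Write $H^{+e}$ for $H$ with $e$ present, and set $y_e=\mathbb E\{1-\rho(H^{+e},e)\}$. By (15),
$$-\frac{d}{d\omega}\mathbb Eh(H)\ge\sum_ey_e .$$
Since $0\le h(H)\le n/j$, we can fix $\omega\in[\eta,2\eta]$ such that
$$\sum_ey_e\le\frac n{j\eta}.\tag{16}$$
Given $H$, let $K\sim W_H$. Expectations now include the randomness of $H$.

**Lemma 5.** *For every $t>0$,*
$$\liminf\frac1n\mathbb E\operatorname{tr}(K+t\mathbb I)^{-1}\ge\mathbb E\frac1{Y_o+Z_o(t)} .$$

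*Proof.* Fix $R$, and take $j$ so large that all balls of radius $R+2$ in $G_j$ are trees. For a node $a$, let $e_1,\dots,e_k$ be the edges of $G_j$ joining the spheres of radii $R+1$ and $R+2$ about $a$. Here $k=\Delta b^{R+1}$.

Delete these edges from $H$ one at a time. By Proposition 1, step $i$ changes the conditional law of $K_{\mathcal B_R(a)}$ in total variation by at most
$$1-\rho\bigl((H-\{e_1,\dots,e_{i-1}\})^{+e_i},\,e_i\bigr).$$
The graph $H-\{e_1,\dots,e_{i-1}\}$ has the law of $H$ conditioned on an event of probability $\omega^{i-1}\ge\eta^k$. The displayed quantity therefore has mean at most $\eta^{-k}y_{e_i}$.

Each edge occurs in this way for $2b^{R+1}$ nodes $a$. By (16), the total change, averaged over $a$, is at most
$$2b^{R+1}(\log j)^{k+1}/j\longrightarrow0.$$

After the deletions, the component of $a$ is the full tree of depth $R+1$ with probability $1-O(\eta)$. The $G$-Wishart law factorizes over components. Hence, on average over $a$, the law of $K_{\mathcal B_R(a)}$ converges in total variation to the law in Section D.2.

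Finally,
$$((K+t\mathbb I)^{-1})_{aa}\ge((K_{\mathcal B_R(a)}+t\mathbb I)^{-1})_{aa},$$
and the right side lies in $[0,1/t]$. By (13), the lower limit in the lemma is at least $\mathbb E\{Y_o+Z^R_o(t)\}^{-1}$. Let $R\to\infty$. ∎

### D.5 Two bounds on the log-determinant

*Upper bound.* We have
$$\log|K|=\log|K+T\mathbb I|-\int_0^T\operatorname{tr}(K+t\mathbb I)^{-1}dt .$$
Hadamard's and Jensen's inequalities, together with (8), give $n^{-1}\mathbb E\log|K+T\mathbb I|\le\log(T+\delta+\Delta)$. Apply Fatou's lemma and Lemmas 5 and 4 to the integral, and let $T\to\infty$. This gives
$$\limsup\frac1n\mathbb E\log|K|\le\beta-c_1 .\tag{17}$$

*Lower bound.* Keep the law of $H$ fixed. For $z>0$, define
$$f_j(z)=\frac1n\mathbb E\log I_H(2z+2),\qquad f(z)=\log\{2^{z+1}\Gamma(z+1)\}+\frac\Delta2\log\frac2{r(2z+2)} .$$
Then $f_j'(\alpha)=n^{-1}\mathbb E\log|K|$. Since $h$ vanishes on forests, $f(z)=\log I_{\rm star}(2z+2)-\frac\Delta2\log I_{\rm edge}(2z+2)$. Hence $f'(\alpha)=\beta$.

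Since $h\ge0$ for every shape parameter and $\omega\to0$, we have $\liminf f_j(z)\ge f(z)$ for all $z>0$. Since $h(H)\le n/j$ at the shape parameter $\delta$, we also have $f_j(\alpha)\to f(\alpha)$.

The map $(K,z)\mapsto z\log|K/z|$ is jointly concave, being the perspective of a concave function. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\tilde f_j(z)=f_j(z)-z\log z$ is concave. Writing $\tilde f(z)=f(z)-z\log z$, we get for every $\epsilon>0$
$$\liminf\tilde f_j'(\alpha)\ge\liminf\frac{\tilde f_j(\alpha+\epsilon)-\tilde f_j(\alpha)}\epsilon\ge\frac{\tilde f(\alpha+\epsilon)-\tilde f(\alpha)}\epsilon .$$
Letting $\epsilon\to0$ yields
$$\liminf\frac1n\mathbb E\log|K|\ge\beta.$$
This contradicts (17) and proves the first assertion of (ii).

For the second assertion, take a $\Delta$-regular graph of girth at least $\max(g_0,k+2)$. Such graphs exist (Erdős and Sachs, 1963). Delete its $n\Delta/2$ edges one at a time. By (15), the values of $-\log\rho$ sum to at least $cn$, so some step has $\rho\le e^{-2c/\Delta}$. At that step the maximum degree is at most $\Delta$, and $L\ge k$. ∎
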